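\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\E}{\mathbb{E}}
\newcommand{\G}{\mathcal{G}}
\newcommand{\ii}{\mathrm{i}}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\Cov}{Cov}
\DeclareMathOperator{\Corr}{Corr}
\DeclareMathOperator{\diag}{diag}

\title{Sharp Dimension-Free Precision Estimates\\ for the Generalized Nonparanormal}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A generalized nonparanormal vector is obtained by applying a function, possibly non-monotone, to each coordinate of a Gaussian vector. When the Gaussian precision is $I+B$ with $\|B\|\le\delta<1/2$ and the functions are smooth, the transformed precision is known to follow the pattern of $B$ up to an error of order $d\delta^2$ in dimension $d$. We prove that on the correlation scale the error is at most $\delta^2/(1-\delta)$, for every dimension, every $\delta<1$ and all square-integrable transformations. We also prove that the partial correlation of two transformed variables at graph distance $\ell$ is at most $1/T_\ell(1/\delta)$, where $T_\ell$ is the Chebyshev polynomial. After rescaling, this second bound applies to every nondegenerate Gaussian. Both bounds are best possible for every $\delta$. Finally, for $\delta\le1/2$ we determine, up to absolute constants, the smallest edge weight at which the latent graph is identifiable, and show that thresholding the precision matrix attains it.
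\end{abstract}

\section{Introduction}

The inverse covariance matrix of a Gaussian vector displays its conditional independence graph. Because this matrix is so easy to compute, it is also widely used for data that are far from Gaussian, where its zeros have no such meaning in general. It is therefore useful to know, for broad families of distributions, how wrong the resulting picture can be.

One such family consists of coordinatewise images of Gaussians. Let $X\sim\rho=\mathcal N(0,\Sigma_\rho)$ take values in $\mathbb R^d$, let $\Gamma_\rho=\Sigma_\rho^{-1}$, and let $\G$ be the graph that joins $i\ne j$ when $(\Gamma_\rho)_{ij}\neq0$. The law $\pi$ of
\[Z=(f_1(X_1),\dots,f_d(X_d))\]
is called \emph{nonparanormal} when the $f_i$ are strictly monotone \citep{liu2009}. In that case $\G$ can be learned from ranks \citep{liu2012,xue2012}. For unrestricted $f_i$, \citet{shah2025} call $\pi$ a \emph{generalized nonparanormal} (GNPN) distribution.

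The precision matrix of $\pi$ was studied by \citet{morrison2022} for one odd function applied to all coordinates, and by \citet{shah2025} for different functions of any parity, using the moment formulas of \citet{morrison2024}. Write $\Gamma_\rho=I+B$ with $B_{ii}=0$. The main theorem of Shah et al.\ assumes that $\|B\|\le\delta<1/2$ and that each $f_i$ is given by its Taylor series, with derivatives at the origin growing at most geometrically. It states that
\begin{equation}\label{eq:old}
\Sigma_\pi=K-\Lambda B\Lambda+E',\qquad \|E'\|=\mathcal O(d\,\delta^2),
\end{equation}
for diagonal matrices $K$ and $\Lambda$, with a constant depending on the $f_i$. For odd functions the error is $\mathcal O(\delta^2+d\delta^3)$. Inverting \eqref{eq:old} shows, for fixed $d$ and small $\delta$, that non-edges have entries of size $\mathcal O(\delta^2)$ in $\Sigma_\pi^{-1}$.

Some dimension-free information about the covariance is available from other work. \citet{guo2019} combine Hermite expansions with Schur products to show that the transformation can only shrink the interval spanned by the eigenvalues of the correlation matrix, even after entrywise weighting. \citet[Theorem 3.9]{chouard2023} uses the same tools to approximate the covariance for a common Lipschitz function, with an error of first order in the largest entry of $\Sigma_\rho-I$. Neither result addresses the pattern of the inverse.

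In this paper we find the sharp form of \eqref{eq:old} and of its consequence for non-edges. Our only assumption on the measurable functions $f_i$ is that $0<\Var Z_i<\infty$. Let $R_\pi$ be the correlation matrix of $Z$, let $\Gamma_\pi:=R_\pi^{-1}$, and let $A=\diag(a_1,\dots,a_d)$ with $a_i=\Corr(Z_i,X_i)$. For all $d$ and all $\delta<1$, Theorem~\ref{thm:main} gives
\begin{equation}\label{eq:intro1}
\|R_\pi-(I-ABA)\|\le\frac{\delta^2}{1-\delta},\qquad
\|\Gamma_\pi-(I+ABA)\|\le\frac{\delta^2}{1-\delta}.
\end{equation}
Theorem~\ref{thm:decay} bounds the partial correlations $p_{ij}:=-(\Gamma_\pi)_{ij}/\sqrt{(\Gamma_\pi)_{ii}(\Gamma_\pi)_{jj}}$. If $i$ and $j$ are at distance $\ell$ in $\G$, then
\begin{equation}\label{eq:intro2}
|p_{ij}|\le\frac1{T_\ell(1/\delta)},\qquad\text{where } T_\ell(\cosh t)=\cosh(\ell t).
\end{equation}
Thus $|p_{ij}|\le\delta^2/(2-\delta^2)$ on every non-edge, and the order $\delta^2$ improves to $\delta^\ell$ at distance $\ell$. None of these bounds can be lowered for any $\delta$. We also treat even functions, for which the linear term in \eqref{eq:old} vanishes, and we find the order of the weakest edges that any method can recover.

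\subsection{Example}

Take the running example of \citet{shah2025}: a circle with edge weights $B_{ij}=1/22$, and $f_i(x)=x^3$. Their circle has eight nodes, but ours may have any number. Here $\delta=1/11$ and $a_i^2=3/5$. By \eqref{eq:intro1},
\[
(\Gamma_\pi)_{ij}\ge\tfrac{2}{110}\ \text{ on edges},\qquad |(\Gamma_\pi)_{ij}|\le\tfrac1{110}\ \text{ on non-edges},
\]
so one threshold recovers the circle in every dimension. By \eqref{eq:intro2}, the partial correlations at distances $2$, $3$ and $4$ are at most
\[\frac1{241},\qquad\frac1{5291},\qquad\frac1{116161}\]
in magnitude. These three numbers remain valid if the cubes are replaced by any other functions, such as step functions or rapidly oscillating ones.

Section~\ref{sec:mom} recalls the Hermite expansion of $R_\pi$, and Section~\ref{sec:prec} proves the estimates of $\Gamma_\pi$. Section~\ref{sec:learn} applies them to graph recovery and gives a matching impossibility result. Section~\ref{sec:sharp} contains the examples that establish sharpness, and Section~\ref{sec:dis} discusses what remains open.

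\section{Moments after Square-Integrable Transformations}\label{sec:mom}

This section collects classical facts. We write $\|\cdot\|$ for the operator norm, $\preceq$ for the positive semidefinite order, and $\circ$ for the entrywise product. The entrywise power $Y^{\circ0}$ is the all-ones matrix. Let $\sigma_{ij}=(\Sigma_\rho)_{ij}$, $s_i=\sqrt{\sigma_{ii}}$, $S=\diag(s_i)$ and $R_\rho=S^{-1}\Sigma_\rho S^{-1}$. The letter $\xi$ denotes a standard normal variable.

In the orthonormal Hermite basis $(h_k)$, write
\[
\frac{Z_i-\E Z_i}{\sqrt{\Var Z_i}}=\sum_{k\ge1}a_{ki}\,h_k(X_i/s_i),\qquad A_k:=\diag(a_{k1},\dots,a_{kd}).
\]
Then $A_1=A$ and $\sum_kA_k^2=I$. For standard jointly normal $U,V$ with correlation $r$, one has $\E[h_k(U)h_l(V)]=r^k\mathbf 1_{k=l}$. This yields the following formula; see \citet{lancaster1957} or \citet{guo2019}.

\begin{theorem}[Mehler's formula]\label{thm:mehler}
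$R_\pi=\sum_{k\ge1}A_kR_\rho^{\circ k}A_k$, and the series converges absolutely in each entry.
\end{theorem}

The Schur product theorem states that entrywise products of positive semidefinite matrices are positive semidefinite \citep[Section 7.5]{horn2013}. We use the following three rules for symmetric matrices.
\begin{itemize}
\item[(R1)] If $\alpha I\preceq Y\preceq\alpha'I$ and $C$ is a correlation matrix, then $\alpha I\preceq C\circ Y\preceq\alpha'I$. This follows from the Schur product theorem and $C\circ I=I$.
\item[(R2)] If $Y$ and $Y_0$ have zero diagonal, $\alpha I\preceq Y\preceq\alpha'I$, and $Y_0\succeq-\delta I$ with $\delta>0$, then $\delta\alpha I\preceq Y_0\circ Y\preceq\delta\alpha'I$. Indeed, $Y_0\circ Y=\delta(I+Y_0/\delta)\circ Y$, and (R1) applies.
\item[(R3)] If $\alpha I\preceq Y_k\preceq\alpha'I$ for all $k$, and the $D_k$ are diagonal with $\sum_kD_k^2=I$, then $\alpha I\preceq\sum_kD_kY_kD_k\preceq\alpha'I$.
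\end{itemize}
Rules (R1) and (R3) give $\lambda_{\min}(R_\pi)\ge\lambda_{\min}(R_\rho)>0$, as in \citet{guo2019}. Hence $\Gamma_\pi$ always exists.

\section{Sharp Estimates of the Transformed Precision, $\Gamma_\pi$}\label{sec:prec}

\subsection{The First-Order Expansion}

Throughout this subsection we assume
\begin{equation}\label{eq:hyp}
\Gamma_\rho=I+B,\qquad B_{ii}=0\ \text{ for all }i,\qquad\|B\|\le\delta,\qquad0<\delta<1,
\end{equation}
and we put $\eta:=\delta^2/(1-\delta)$.

Three lemmas lead to the theorem. Lemma~\ref{lem:powers} controls the entrywise powers of $R_\rho$. Lemma~\ref{lem:gauss} gives upper bounds for $R_\rho$ and its inverse, and Lemma~\ref{lem:inverse} is an exact formula for $\Gamma_\pi$. Upper bounds will suffice, because the inequality $R_\pi+\Gamma_\pi\succeq2I$ turns an upper bound for either matrix into a lower bound for the other.

\begin{lemma}\label{lem:powers}
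We have $1\le\sigma_{ii}\le(1-\delta^2)^{-1}$, and for every $k\ge1$,
\[-\delta^kI\preceq R_\rho^{\circ k}-I\preceq\frac{\delta^k}{1-\delta}I.\]
\end{lemma}
\begin{proof}
For $|x|\le\delta$ we have $1-x\le(1+x)^{-1}\le(1-x)/(1-\delta^2)$. Therefore
\begin{equation}\label{eq:chord}
I-B\preceq\Sigma_\rho\preceq\frac{I-B}{1-\delta^2},
\end{equation}
and the diagonal entries give the first claim. Since $(1+\delta)^{-1}I\preceq\Sigma_\rho\preceq(1-\delta)^{-1}I$ and $(1-\delta^2)I\preceq S^{-2}\preceq I$, we obtain $(1-\delta)I\preceq R_\rho\preceq(1-\delta)^{-1}I$. This is the case $k=1$. The other cases follow by induction from (R2), because $R_\rho^{\circ k}-I=(R_\rho-I)^{\circ k}$.
\end{proof}

\begin{lemma}\label{lem:gauss}
We have $R_\rho^{-1}\preceq(1+\eta)I+B$ and $R_\rho\preceq(1+\eta)I-B$.
\end{lemma}
\begin{proof}
Let $s=(1-\delta^2)^{-1/2}$. From $R_\rho^{-1}-\Gamma_\rho=(S-I)\Gamma_\rho S+\Gamma_\rho(S-I)$ and Lemma~\ref{lem:powers},
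\[\|R_\rho^{-1}-\Gamma_\rho\|\le(1+\delta)(s-1)(s+1)=\eta.\]
This proves the first bound.

For the second, put $D=S^{-1}$ and $P=B+\delta I$, so that $0\preceq P\preceq2\delta I$. By \eqref{eq:chord},
\[
R_\rho\preceq\frac{D^2}{1-\delta}-\frac{DPD}{1-\delta^2},\qquad\text{while}\qquad(1+\eta)I-B=\frac{I}{1-\delta}-P.
\]
It is thus enough to show that
\begin{equation}\label{eq:P}
P\preceq\frac{DPD}{1-\delta^2}+\frac{I-D^2}{1-\delta}.
\end{equation}
Apply the convexity inequality $\|y+z\|^2\le\|y\|^2/(1-\delta^2)+\|z\|^2/\delta^2$ to $y=P^{1/2}Dx$ and $z=P^{1/2}(I-D)x$. The result is
\[P\preceq\frac{DPD}{1-\delta^2}+\frac2\delta(I-D)^2.\]
Each diagonal entry $t$ of $D$ satisfies $0\le1-t\le1-t^2\le\delta^2$, so $(I-D)^2\preceq\delta^2(I-D^2)$. As $2\delta\le1/(1-\delta)$, inequality \eqref{eq:P} follows.
\end{proof}

\begin{lemma}\label{lem:inverse}
Let $W=(I-A^2)^{1/2}$. There is a matrix $C$ with $(1-\delta^2)I\preceq C\preceq(1+\eta)I$ such that
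\begin{align}
R_\pi&=AR_\rho A+WCW,\label{eq:Rsplit}\\
\Gamma_\pi&=AR_\rho^{-1}A+WC^{-1}W-FH^{-1}F^\top,\label{eq:Gsplit}
\end{align}
where $F=AR_\rho^{-1}W-WC^{-1}A$ and $H=WR_\rho^{-1}W+AC^{-1}A\succeq(1-\delta)I$.
\end{lemma}
\begin{proof}
Since $\sum_{k\ge2}A_k^2=W^2$, there are diagonal matrices $D_k$ with $A_k=WD_k$ for $k\ge2$ and $\sum_{k\ge2}D_k^2=I$. (Where $W_{ii}=0$, take $(D_2)_{ii}=1$ and the others zero.) Set $C=\sum_{k\ge2}D_kR_\rho^{\circ k}D_k$. Theorem~\ref{thm:mehler} gives \eqref{eq:Rsplit}, and Lemma~\ref{lem:powers} with (R3) gives the bounds on $C$.

The symmetric matrix $O=\left(\begin{smallmatrix}A&W\\W&-A\end{smallmatrix}\right)$ satisfies $O^2=I$. The positive definite matrix $O\diag(R_\rho,C)O$ has upper left block $R_\pi$, and its inverse is
\[
O\diag(R_\rho^{-1},C^{-1})O=\begin{pmatrix}AR_\rho^{-1}A+WC^{-1}W&F\\F^\top&H\end{pmatrix}.
\]
The Schur complement formula now gives \eqref{eq:Gsplit}. Finally, $R_\rho^{-1}\succeq(1-\delta)I$ and $C^{-1}\succeq(1+\eta)^{-1}I\succeq(1-\delta)I$, so (R3) gives the bound on $H$.
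\end{proof}

We can now prove the expansion. Its third inequality has an error that vanishes as the transformations become affine.

\begin{theorem}\label{thm:main}
Assume \eqref{eq:hyp}, and let $\nu=\max_i(1-a_i^2)$. In every dimension, and for all $f_i$ with $0<\Var Z_i<\infty$,
\begin{align}
\|R_\pi-(I-ABA)\|&\le\frac{\delta^2}{1-\delta},\label{eq:mainR}\\
\|\Gamma_\pi-(I+ABA)\|&\le\frac{\delta^2}{1-\delta},\label{eq:mainG}\\
\|\Gamma_\pi-(I-A^2+AS\Gamma_\rho SA)\|&\le\frac{2(1+\delta^2)}{(1-\delta)^3}\,\nu\,\delta^2.\label{eq:mainnu}
\end{align}
\end{theorem}
\begin{proof}
Both $C$ and $C^{-1}$ are at most $(1+\eta)I$, because $(1-\delta^2)^{-1}\le1+\eta$. Insert this and Lemma~\ref{lem:gauss} into \eqref{eq:Rsplit} and \eqref{eq:Gsplit}, and discard $-FH^{-1}F^\top\preceq0$. We get
\[R_\pi\preceq(1+\eta)I-ABA,\qquad\Gamma_\pi\preceq(1+\eta)I+ABA.\]
Since $x+1/x\ge2$ for $x>0$, we have $R_\pi+\Gamma_\pi\succeq2I$. Hence
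\[\Gamma_\pi\succeq(1-\eta)I+ABA,\qquad R_\pi\succeq(1-\eta)I-ABA,\]
which proves \eqref{eq:mainR} and \eqref{eq:mainG}.

The matrix on the left of \eqref{eq:mainnu} equals $W(C^{-1}-I)W-FH^{-1}F^\top$. We have $\|W\|^2=\nu$, $\|C^{-1}-I\|\le\eta$ and $\|R_\rho^{-1}-I\|\le\delta/(1-\delta)$. As $AW=WA$,
\[\|F\|=\|A(R_\rho^{-1}-I)W-W(C^{-1}-I)A\|\le\sqrt\nu\,\frac{\delta(1+\delta)}{1-\delta}.\]
The norm in \eqref{eq:mainnu} is therefore at most $\nu\eta+\nu\delta^2(1+\delta)^2/(1-\delta)^3$, which is the stated bound.
\end{proof}

The matrices in \eqref{eq:old} are computed at unit variance: $K=\diag(\Var f_i(\xi))$ and $\Lambda=\diag(\E[\xi f_i(\xi)])$. The next corollary removes the factor $d$ and the smoothness assumption in that normalization too.

\begin{corollary}\label{cor:old}
Fix $\delta_0<1$, $v>(1-\delta_0^2)^{-1}$ and $\mu<\infty$. Assume \eqref{eq:hyp} with $\delta\le\delta_0$, and suppose $\E f_i(\sqrt v\,\xi)^2\le\mu$ for all $i$. Then
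\[\|\Sigma_\pi-(K-\Lambda B\Lambda)\|\le c(\delta_0,v,\mu)\,\delta^2.\]
If also $K\succeq\kappa I$ with $\kappa>0$, then
\[\|\Sigma_\pi^{-1}-(K^{-1}+K^{-1}\Lambda B\Lambda K^{-1})\|\le c(\delta_0,v,\mu,\kappa)\,\delta^2.\]
\end{corollary}
\begin{proof}
Let $\phi_u$ be the $\mathcal N(0,u)$ density and let $u_0=(1-\delta_0^2)^{-1}<v$. For $u\in[1,u_0]$, the functions $\phi_u(x)$ and $x\phi_u(x)/\sqrt u$ and their $u$-derivatives are bounded in absolute value by a constant multiple of $\phi_v(x)$. So $\Var f_i(\sqrt u\,\xi)$ and $\E[\xi f_i(\sqrt u\,\xi)]$ are bounded and Lipschitz in $u$, uniformly in $i$.

Let $\tilde K$ and $\tilde\Lambda=\tilde K^{1/2}A$ be the diagonal matrices of their values at $u=\sigma_{ii}$. By Lemma~\ref{lem:powers}, these differ from $K$ and $\Lambda$ by $\mathcal O(\delta^2)$ in norm. The first claim follows from $\Sigma_\pi=\tilde K^{1/2}R_\pi\tilde K^{1/2}$ and \eqref{eq:mainR}. Since $\phi_u\ge\phi_1/\sqrt{u_0}$, we have $\tilde K\succeq K/\sqrt{u_0}$. The second claim then follows from $\Sigma_\pi^{-1}=\tilde K^{-1/2}\Gamma_\pi\tilde K^{-1/2}$ and \eqref{eq:mainG}.
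\end{proof}

\begin{remark}
The functions admitted by \citet{shah2025} grow at most exponentially, so they satisfy the moment condition for every $v$.
\end{remark}

If the $f_i$ are even, then $A=0$ and the expansion shows no edges. Say that the transformation has \emph{rank at least $m$} if $A_k=0$ for $1\le k<m$. Every transformation has rank at least $1$, and even ones have rank at least $2$. The edges then appear at order $m$.

\begin{proposition}\label{prop:rank}
Assume \eqref{eq:hyp}. If the transformation has rank at least $m\ge2$, then
\[\big\|\Gamma_\pi-\big(I-A_m(-B)^{\circ m}A_m\big)\big\|\le\frac{(m+1)\,\delta^{m+1}}{1-\delta}.\]
\end{proposition}
\begin{proof}
Let $\Delta=R_\rho-I$. Inequality \eqref{eq:mainR} for the identity transformation gives $\|\Delta+B\|\le\eta$. Rule (R2) applies with $Y_0=\Delta$ and with $Y_0=-B$, so
\[
\|\Delta^{\circ m}-(-B)^{\circ m}\|\le\sum_{j=0}^{m-1}\big\|\Delta^{\circ j}\circ(-B)^{\circ(m-1-j)}\circ(\Delta+B)\big\|\le\frac{m\,\delta^{m+1}}{1-\delta}.
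\]
Put $E=R_\pi-I=\sum_{k\ge m}A_k\Delta^{\circ k}A_k$. By Lemma~\ref{lem:powers} and (R3), the same bound holds for $\|E-A_m(-B)^{\circ m}A_m\|$, and the spectrum of $E$ lies in $[-\delta^m,\delta^m/(1-\delta)]$. The convex function $x^2/(1+x)$ is at most $\delta^{m+1}/(1-\delta)$ at both endpoints; at the right endpoint, use $1-\delta+\delta^m\ge\delta^{m-1}$. The identity $\Gamma_\pi=I-E+E^2(I+E)^{-1}$ finishes the proof.
\end{proof}

\subsection{Entries off the Graph}

In this subsection we assume only that
\begin{equation}\label{eq:spec}
(1-\delta)I\preceq\Gamma_\rho\preceq(1+\delta)I,\qquad0<\delta<1.
\end{equation}
This follows from \eqref{eq:hyp}. It also covers every positive definite $\Gamma_\rho$. If the condition number is at most $\chi$, with $\chi>1$, then a scalar multiple of $X$ satisfies \eqref{eq:spec} with $\delta=(\chi-1)/(\chi+1)$, and the scalar can be absorbed into the $f_i$.

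Inverses of sparse matrices decay at Chebyshev rates \citep{demko1984}. That theorem does not apply here, since in general neither $R_\pi$ nor $\Gamma_\pi$ is sparse. We instead use the exponential weights of \citet{combes1973}, and follow a positivity property through the three steps $\Gamma_\rho\to R_\rho\to R_\pi\to\Gamma_\pi$. No constant is lost at any step.

Fix an integer $m\ge1$ and define $\theta>0$ by
\begin{equation}\label{eq:theta}
\sinh\theta=\sin\Big(\frac{\pi}{2m}\Big)\sqrt{\delta^{-2}-1}.
\end{equation}
Let $N=\diag(n_1,\dots,n_d)$, where the $n_k$ are integers with $|n_k-n_l|\le1$ on the edges of $\G$. For a matrix $Y$ and $z\in\mathbb C$, put $Y(z)=e^{zN}Ye^{-zN}$. The entries of $Y(z)$ are $Y_{kl}e^{z(n_k-n_l)}$, and $Y^{-1}(z)=Y(z)^{-1}$. Let $\mathcal S_m=\{z\neq0:|\arg z|<\pi/(2m)\}$.

\begin{lemma}\label{lem:sector}
If $0\le t<\theta$, then $x^*R_\rho(t)x\in\mathcal S_m$ for every nonzero $x\in\mathbb C^d$.
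\end{lemma}
\begin{proof}
Split $\Gamma_\rho=\Gamma_0+\Gamma_++\Gamma_-$ according to whether $n_k-n_l$ is $0$, $1$ or $-1$. Then $\Gamma_-=\Gamma_+^\top$ and $\Gamma_\rho(z)=\Gamma_0+e^z\Gamma_++e^{-z}\Gamma_-$. For $\psi=\pm(\frac\pi2-\frac\pi{2m})$, the Hermitian part of $e^{\ii\psi}\Gamma_\rho(t)$ is
\[\cos\psi\,\big(\Gamma_0+\zeta\Gamma_++\bar\zeta\Gamma_-\big),\qquad\zeta=\frac{\cosh(t+\ii\psi)}{\cos\psi}.\]
Write $\zeta=ce^{\ii\omega}$ with $c>0$. Then $c^2=1+\sinh^2t/\cos^2\psi$, so $1\le c<1/\delta$ by \eqref{eq:theta}. The matrices $\Gamma_\rho(\ii\omega)$ and $\Gamma_\rho(\ii\omega+\ii\pi)$ are unitarily similar to $\Gamma_\rho$. Therefore
\[
\Gamma_0+\zeta\Gamma_++\bar\zeta\Gamma_-=\frac{c+1}2\,\Gamma_\rho(\ii\omega)-\frac{c-1}2\,\Gamma_\rho(\ii\omega+\ii\pi)\succeq(1-c\delta)I\succ0.
\]
This holds for both signs of $\psi$, so $y^*\Gamma_\rho(t)y\in\mathcal S_m$ for all $y\ne0$. Given $x\neq0$, define $y$ by $S^{-1}x=\Gamma_\rho(t)y$. Since $R_\rho(t)=S^{-1}\Gamma_\rho(t)^{-1}S^{-1}$, the number $x^*R_\rho(t)x$ is the complex conjugate of $y^*\Gamma_\rho(t)y$, and it also lies in $\mathcal S_m$.
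\end{proof}

For $m=1$, the next step is an instance of the weighted inequality of \citet[Corollary 1]{guo2019}. For larger $m$ we add the standard diagonalization of a sectorial matrix by congruence.

\begin{lemma}\label{lem:accretive}
If the transformation has rank at least $m$ and $0\le t<\theta$, then $R_\pi(mt)$ has positive semidefinite Hermitian part.
\end{lemma}
\begin{proof}
Write $R_\rho(t)=H_1+\ii H_2$ with $H_1,H_2$ Hermitian. Lemma~\ref{lem:sector} gives $H_1\succ0$, so $H_1$ and $H_2$ are simultaneously diagonalizable by congruence. That is, $R_\rho(t)=\sum_jz_jy_jy_j^*$ for a basis $(y_j)$ of $\mathbb C^d$ and complex numbers $z_j$. Applying Lemma~\ref{lem:sector} to the dual basis shows that $z_j\in\mathcal S_m$. Hence
\[
R_\rho(t)^{\circ m}=\sum_{j_1,\dots,j_m}z_{j_1}\cdots z_{j_m}\,(y_{j_1}\circ\dots\circ y_{j_m})(y_{j_1}\circ\dots\circ y_{j_m})^*,
\]
and every coefficient has positive real part. So the Hermitian part of $R_\rho(t)^{\circ m}$ is positive semidefinite.

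By Theorem~\ref{thm:mehler}, $R_\pi=R_\rho^{\circ m}\circ M$, where $M=\sum_{k\ge m}A_kR_\rho^{\circ(k-m)}A_k\succeq0$. Comparing entries gives $R_\pi(mt)=R_\rho(t)^{\circ m}\circ M$. The claim follows from the Schur product theorem.
\end{proof}

\begin{theorem}\label{thm:decay}
Assume \eqref{eq:spec}, let the transformation have rank at least $m$, and define $\theta$ by \eqref{eq:theta}. If the supports of $x,y\in\mathbb R^d$ are at distance at least $\ell\ge1$ in $\G$, then
\begin{equation}\label{eq:decay}
|x^\top\Gamma_\pi y|\le\frac{\sqrt{(x^\top\Gamma_\pi x)(y^\top\Gamma_\pi y)}}{\cosh(m\ell\theta)}.
\end{equation}
In particular, for vertices $i,j$ at distance at least $\ell$,
\[
|p_{ij}|\le\frac1{T_\ell(1/\delta)}\ \text{ for all transformations},\qquad
|p_{ij}|\le\frac1{T_\ell(1/\delta^2)}\ \text{ for even ones}.
\]
\end{theorem}
\begin{proof}
Let $n_k$ be the smaller of $\ell$ and the distance from $k$ to the support of $x$. Then $n_k=0$ on the support of $x$, and $n_k=\ell$ on that of $y$. Take $0\le t<\theta$ and $Y=R_\pi(mt)$. By Lemma~\ref{lem:accretive},
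\[Y^{-1}+Y^{-\top}=Y^{-1}(Y+Y^\top)Y^{-\top}\succeq0.\]
Since $Y^{-1}=\Gamma_\pi(mt)$, the matrix with entries $\cosh\big(mt(n_k-n_l)\big)(\Gamma_\pi)_{kl}$ is positive semidefinite. Evaluating its quadratic form at $x+uy$ gives
\[x^\top\Gamma_\pi x+2u\cosh(m\ell t)\,x^\top\Gamma_\pi y+u^2\,y^\top\Gamma_\pi y\ge0\qquad\text{for all }u\in\mathbb R.\]
The discriminant is nonpositive, and letting $t\uparrow\theta$ proves \eqref{eq:decay}.

For the last claim, take $x$ and $y$ to be coordinate vectors. If $m=1$, then $\cosh\theta=1/\delta$. If $m=2$, then $\cosh2\theta=1+2\sinh^2\theta=1/\delta^2$.
\end{proof}

\begin{remark}
For fixed $m$ and $\ell$, the factor $1/\cosh(m\ell\theta)$ has order $\delta^{m\ell}$ as $\delta\to0$. For even functions under \eqref{eq:hyp}, the edge entries of $\Gamma_\pi$ are thus $-a_{2i}a_{2j}B_{ij}^2+\mathcal O(\delta^3)$ by Proposition~\ref{prop:rank}, while the non-edge entries are $\mathcal O(\delta^4)$. This accounts, at weak coupling, for the separation that \citet{shah2025} observed numerically for $x^2$ and $\cos x$.
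\end{remark}

A partial correlation removes only the linear effect of the other variables. The bound for non-edges remains true when their full effect is removed.

\begin{proposition}\label{prop:cond}
Assume \eqref{eq:spec}, and let $i\ne j$ be non-adjacent in $\G$. Let $\mathcal F$ be any sub-$\sigma$-field of $\mathcal F_1=\sigma(X_k:k\ne i,j)$, for example $\sigma(Z_k:k\ne i,j)$. Then
\[\Big|\Corr\big(Z_i-\E[Z_i\mid\mathcal F],\;Z_j-\E[Z_j\mid\mathcal F]\big)\Big|\le\frac{\delta^2}{2-\delta^2}.\]
\end{proposition}
\begin{proof}
We use two classical results. Wielandt's inequality states that if $Y\succ0$ has condition number at most $\chi$ and $x\perp y$, then $|x^\top Yy|\le\frac{\chi-1}{\chi+1}\sqrt{(x^\top Yx)(y^\top Yy)}$ \citep[Section 7.4]{horn2013}. Also, the maximal correlation between square-integrable functions of two jointly Gaussian vectors equals the maximal correlation between linear functions of them \citep{kolmogorov1960}. Together they show that the maximal correlation between $(X_i,X_j)$ and the remaining coordinates is at most $\delta$. Hence $\Var\E[g\mid\mathcal F_1]\le\delta^2\Var g$ for every linear combination $g$ of $Z_i$ and $Z_j$.

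Let $Q_0$ be the covariance matrix of $(Z_i,Z_j)$. Let $Q$ and $Q_1$ be its expected conditional covariance matrices given $\mathcal F$ and $\mathcal F_1$. The preceding inequality and the law of total variance give
\[(1-\delta^2)Q_0\preceq Q_1\preceq Q\preceq Q_0.\]
So $Q_1^{-1/2}QQ_1^{-1/2}$ has condition number at most $(1-\delta^2)^{-1}$. The matrix $Q_1$ is diagonal, because $X_i$ and $X_j$ are independent given $\mathcal F_1$. Wielandt's inequality for the two coordinate vectors now bounds $|Q_{12}|/\sqrt{Q_{11}Q_{22}}$ by $\delta^2/(2-\delta^2)$.
\end{proof}

\section{Learning the Latent Graph: An Algorithm and Its Limits}\label{sec:learn}

\citet{shah2025} propose to recover $\G$ by thresholding $\Gamma_\pi$, at a level read from a plot of its entries. The estimates above supply a level with a guarantee. For $\delta,a\in(0,1)$ and $\beta>0$, let $\mathcal P(\delta,a,\beta)$ be the class of models $(B,f_1,\dots,f_d)$ that satisfy \eqref{eq:hyp}, have $|a_i|\ge a$ for all $i$, and have $|B_{ij}|\ge\beta$ on all edges. The procedure has two steps.
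\begin{enumerate}
\item \textit{Invert:} Compute $\Gamma_\pi=R_\pi^{-1}$.
\item \textit{Threshold:} Join $i\ne j$ if $|(\Gamma_\pi)_{ij}|>a^2\beta/2$.
\end{enumerate}

Up to a constant factor in $\beta$, no other use of the law of $Z$ does better. The proof of this starts from the familiar fact that independent noise of unknown variance can disguise a Gaussian graph \citep[see, e.g.,][]{katiyar2019}. It then replaces the noise by deterministic transformations.

\begin{theorem}\label{thm:learn}
Let $\beta_0=(1-a^2)\delta^2/a^2$.
\begin{itemize}
\item[(i)] If $\beta>4(1+\delta^2)(1-\delta)^{-3}\beta_0$, the procedure returns $\G$ for every model in $\mathcal P(\delta,a,\beta)$, in every dimension.
\item[(ii)] If $\beta\le\min(\beta_0,\delta)/32$ and $d\ge3$, then $\mathcal P(\delta,a,\beta)$ contains two models with different graphs and exactly the same law of $Z$.
\end{itemize}
\end{theorem}
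\begin{proof}
(i) Here $\nu\le1-a^2$. By \eqref{eq:mainnu}, each off-diagonal entry of $\Gamma_\pi$ differs from $a_ia_js_is_jB_{ij}$ by less than $a^2\beta/2$. The latter number is zero on non-edges. On edges it is at least $a^2\beta$ in magnitude, since $s_i\ge1$.

(ii) It suffices to treat $d=3$, since independent untransformed coordinates can be appended. Put
\[b=\frac\delta4,\qquad u=\min\Big(\frac{1-a^2}{2a^2},\frac1\delta\Big),\qquad c=(1+u)^{-1/2}.\]
Then $c>a$ and $\beta\le b^2u\le b/4$.

\emph{The two Gaussians.} Let $X$ have unit variances and correlations $r_{12}=r_{23}=b$ and $r_{13}=r$. Take $r=b^2$ in the first model and $r=b^2(1+u)$ in the second. In both cases $0<r\le1/8$, so the correlation matrix is positive definite. Rescaling the coordinates gives a precision with unit diagonal, and the scales can be absorbed into the $f_i$. The resulting $|B_{ij}|$ are the absolute partial correlations:
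\[
|B_{12}|=|B_{23}|=b\sqrt{\frac{1-r}{(1+r)(1-b^2)}}\in[b/2,2b],\qquad|B_{13}|=\frac{r-b^2}{1-b^2}.
\]
Thus $B_{13}=0$ in the first model, and $|B_{13}|\in[b^2u,b/2]$ in the second. The graphs are a path and a triangle, and all edge weights are at least $\beta$. The absolute row sums show that $\|B\|\le4b=\delta$.

\emph{Randomized transformations.} Let $Y_k=c_kX_k+(1-c_k^2)^{1/2}\xi_k$, with independent standard normal noise $\xi_k$. Take $(c_1,c_2,c_3)=(1,c,1)$ in the first model and $(c,1,c)$ in the second. In both models $Y$ is a centered Gaussian vector with unit variances, and its correlations for the pairs $12$, $23$, $13$ are $cb$, $cb$, $b^2$. Choose a function $g$ with finitely many values and $\Corr(g(\xi),\xi)\ge a/c$. This is possible because $a/c<1$. Then $Z_k=g(Y_k)$ defines a vector with the same law in both models, and
\[\Corr(Z_k,X_k)=c_k\Corr(g(\xi),\xi)\ge a.\]

\emph{Removing the randomization.} We use the theorem of \citet{dvoretzky1951} in the following form. Let $q(z\mid\cdot)$, for $z$ in a finite set, be nonnegative measurable functions on $\mathbb R$ that sum to one. Given finitely many integrable functions $w$, there is a measurable $f$ such that $\int w(x)q(z\mid x)\,dx=\int_{\{f=z\}}w(x)\,dx$ for all of these $w$ and all $z$.

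Work in either model, and set $q_k(z\mid x)=\mathbb P(Z_k=z\mid X_k=x)$. The probability of $(z_1,z_2,z_3)$ is $\E\prod_kq_k(z_k\mid X_k)$. Let $\phi$ be the standard normal density. Apply the theorem to $q_1$, with the function $x\phi(x)$ and the finitely many functions
\[x\mapsto\phi(x)\,\E\big[q_2(z_2\mid X_2)\,q_3(z_3\mid X_3)\,\big|\,X_1=x\big].\]
Replacing $q_1(z\mid x)$ by the resulting $\mathbf 1_{f_1(x)=z}$ preserves the law of $Z$ and every $\E[X_kZ_k]$. Repeat this for the second and third coordinates, each time using the current kernels. We arrive at deterministic $f_1,f_2,f_3$ with the same law of $Z$ as before and with $a_k\ge a$.
\end{proof}

\begin{remark}
If $\beta>\delta$, the class contains only the empty graph. If $\delta\le1/2$, the factor multiplying $\beta_0$ in (i) is at most $40$. So for $\delta\le1/2$ and all $d\ge3$, the critical edge weight for identifiability lies between $1/32$ and $40$ times
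\[\min\Big\{\frac{(1-a^2)\,\delta^2}{a^2},\ \delta\Big\}.\]
The separation in (i) is strict. By the law of large numbers, the procedure applied to the sample correlation matrix almost surely returns $\G$ for all sufficiently large samples.
\end{remark}

\section{Extremal Examples}\label{sec:sharp}

Fix $\delta\in(0,1)$. Every example below satisfies \eqref{eq:hyp} and uses polynomial transformations. The bounds are therefore sharp even within the function class of \citet{shah2025}.

\subsection{A Single Edge and the Complete Graph}

Let every $f_i$ be the identity, so that $A=I$. For $d=2$ and $B_{12}=\delta$, we have $\Gamma_\pi=(I+B)/(1-\delta^2)$. The left side of \eqref{eq:mainG} is then $(1+\delta)\delta^2/(1-\delta^2)=\delta^2/(1-\delta)$, so equality holds.

Next let $B_{ij}=-\delta/(d-1)$ for all $i\ne j$. The eigenvalues of $B$ are $-\delta$, on the all-ones vector, and $\delta/(d-1)$, with multiplicity $d-1$. The variances $\sigma_{ii}$ are equal and tend to $1$ as $d\to\infty$. On the all-ones vector, $R_\pi-I+B$ has eigenvalue
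\[\frac1{\sigma_{11}(1-\delta)}-1-\delta\ \longrightarrow\ \frac{\delta^2}{1-\delta}.\]
Hence the bound in \eqref{eq:mainR} cannot be reduced.

\subsection{Circular Graphs}

The single edge above attains \eqref{eq:intro2} for $\ell=1$. For $\ell\ge2$, take the circle with vertices $0,\dots,2\ell-1$ and edge weights $-\delta/2$, so that $\|B\|=\delta$. Let $\cosh\theta=1/\delta$ and $v_k=\cosh((\ell-k)\theta)$. Then $(\Gamma_\rho v)_k=0$ for $k\ne0$, so $v$ is proportional to column $0$ of $\Sigma_\rho$. All variances are equal, and therefore
\[\Corr(X_0,X_\ell)=\frac{v_\ell}{v_0}=\frac1{T_\ell(1/\delta)}.\]

Let $f_0(x)=f_\ell(x)=x$, and let $f_k(x)=x^2$ for all other $k$. The pair $(Z_0,Z_\ell)$ is uncorrelated with the other variables, so $p_{0\ell}=1/T_\ell(1/\delta)$. Thus \eqref{eq:intro2} is attained for every $\ell$ and $\delta$.

In the same example, the symmetry $X\mapsto-X$ shows that $Z_0$ and $Z_\ell$ have conditional mean zero given the other $Z_k$. With $\ell=2$, this gives equality in Proposition~\ref{prop:cond}. It also shows that $Z$ need not be Markov with respect to $\G$ when the $f_i$ are not injective.

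Monotonicity does not improve \eqref{eq:intro2}. Replace $x^2$ by $x^{2n+1}$. For $k\notin\{0,\ell\}$ we then have $a_k=(2n+1)!!/\sqrt{(4n+1)!!}\to0$ as $n\to\infty$, so the correlations of $Z_k$ with $Z_0$ and $Z_\ell$ tend to zero. Since $R_\pi\succeq(1-\delta)I$ for all $n$, it follows that $p_{0\ell}\to1/T_\ell(1/\delta)$.

Finally, take $Z_k=h_m(X_k/s_k)$ for $k\in\{0,\ell\}$ and $Z_k=h_{m+1}(X_k/s_k)$ otherwise. This transformation has rank at least $m$, and $p_{0\ell}=T_\ell(1/\delta)^{-m}$. So the order $\delta^{m\ell}$ in Theorem~\ref{thm:decay} is optimal for every $m$.

\section{Discussion}\label{sec:dis}

The resemblance between the Gaussian and GNPN precision matrices requires neither smooth transformations nor low dimension. The worst-case error of the first-order expansion is $\delta^2/(1-\delta)$, and the worst-case partial correlation at distance $\ell$ is $1/T_\ell(1/\delta)$. What the transformations do affect is the signal, since an edge is attenuated by the factor $a_ia_j$. Theorem~\ref{thm:learn} shows that the resulting limit on detectable edges belongs to the model itself, up to a constant factor, and is not a defect of thresholding.

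Several questions remain. For rank $m\ge2$ we have the optimal power of $\delta$ in Theorem~\ref{thm:decay}, but we do not claim the optimal constant. Proposition~\ref{prop:cond} covers all non-edges, but we have not shown that its bound decays with distance. The constants in Theorem~\ref{thm:learn} are not optimized. Finally, our results concern population matrices, and the number of samples needed near the identifiability threshold is still to be determined.

\end{document}
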